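# Batches, Passes or Memory: Nearly Tight Resource Trade-offs for Nonconvex Finite Sums and Stochastic ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic ADMMs for nonconvex finite sums pay for an $O(1/T)$ rate with large mini-batches, passes over the data, or memory. We determine how much of each is needed. Let $f$ be a mean of $n$ functions on $\mathbb R^d$, each $L$-smooth, with gradient variance at most $\sigma^2$ and initial gap at most $\Delta$, and let $K=L\Delta/\epsilon\ge 8$. An algorithm keeps $S$ bits between samples. It draws indices from adaptively chosen distributions whose probabilities are at most $1/b$, and it may also fetch $Pn$ indices of its choice, for an integer $P\ge0$. It sees each index and may query that function at many points. We prove that the optimal expected number of gradient evaluations for reaching $\mathbb E\|\nabla f\|^2\le\epsilon$ is, up to logarithmic factors,
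$$N+K\sqrt N,\qquad N=1+\min\{\sigma^2/\epsilon,\ n+K^2/P^2,\ n+nb/S\}.$$
The lower bound requires $d\gtrsim\log^2(nK)$. The upper bound requires enough memory for a constant number of vectors at logarithmic precision. In exact arithmetic, a stochastic ADMM attains the same bound, up to a conditioning factor, for linearly constrained problems with a nonsmooth, possibly nonconvex regularizer, provided the matrix of the smooth block has full row rank.

## 1 Introduction

Many learning problems minimize a finite sum $f=\frac1n\sum_{i=1}^nf_i$ with $n$ large. Stochastic methods work with a few randomly drawn terms at a time, and variance reduction (VR) removes the resulting noise. SVRG [2] does so by periodically visiting every term, and SAGA [3] by remembering something about every term. SARAH [4] and SPIDER [5] improve on SVRG by updating the gradient estimate recursively.

For structured regularizers, Huang and Chen [1] studied the alternating direction method of multipliers (ADMM) on the problem
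$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=c, \tag{1}$$
where the $f_i$ are smooth and nonconvex and $g$ is nonsmooth. Each of their three methods consumes a different resource. STOC-ADMM uses mini-batches of order $\sigma^2/\epsilon$, SVRG-ADMM uses full passes, and SAGA-ADMM uses a table with $n$ entries. They close by asking for a stochastic ADMM that adapts to the resources of the system. SPIDER-ADMM [6] later lowered the gradient count. Algorithms that economize on memory or on full gradients appear in [7], [8].

Lower bounds for nonconvex problems mostly count evaluations only [5], [9]–[12]. If every index can be chosen, the complexity is $\Theta(n+\sqrt n\,L\Delta/\epsilon)$, and Peng, Tang and Jia [10] recently proved this for individually smooth terms. If indices are drawn uniformly and hidden from the algorithm, high accuracy takes $\Omega(n^2)$ samples even for convex sums [13], [14]. That result does not apply to SAGA, which reads the index. Memory bounds in convex optimization [15] concern the dimension, and not the number of terms. To our knowledge, this literature leaves two questions open:

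1) *Can any algorithm, perhaps using adaptive sampling, reach the optimal rate while avoiding all three costs?*

2) *What is the best rate for a given amount of memory, control over sampling, and direct access to the data?*

We answer both up to logarithmic factors (Table 1). Our contributions are as follows.

1) We give a stochastic ADMM that adapts to these resources and needs $\tilde O(N+K\sqrt N)$ evaluations, up to a conditioning factor, when $A$ has full row rank. For smooth unconstrained problems we implement it within $S$ bits, provided $S$ exceeds $d$ by a logarithmic factor.

2) We prove that an algorithm with limited memory and direct access cannot find the sign of a finite sum much faster than the sample mean does, however it adapts its sampling distribution.

3) We prove the matching bound $\tilde\Omega(N+K\sqrt N)$ for all randomized algorithms with these resources. It holds for $g=0$ and individually smooth terms, in every dimension $d\gtrsim\log^2(nK)$.

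**Table 1.** Lower bounds for finite sums, with $K=L\Delta/\epsilon$.

| Result | Access to the data | Memory | Bound |
|---|---|---|---|
| [10] | any index | unrestricted | $\Omega(n+K\sqrt n)$ |
| [13], convex | uniform draws, index hidden | unrestricted | $\Omega(n^2)$ at high accuracy |
| Theorem 3 | adaptive draws, index visible, $Pn$ fetches | $S$ bits | $\tilde\Omega(N+K\sqrt N)$ |

### 1.1 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\partial g$ is the limiting subdifferential. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ involve absolute constants only. A tilde hides powers of
$$\Lambda=\ln(8nK)\qquad\text{and}\qquad\bar\Lambda=\ln\big(8ndK(1+\sigma^2/\epsilon)\big).$$
Throughout, $K=L\Delta/\epsilon\ge8$ and
$$N=1+\min\{\sigma^2/\epsilon,\ n+K^2/P^2,\ n+nb/S\}, \tag{2}$$
where $K^2/0=\infty$. Other notation is local to a section and its appendix.

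## 2 Nonconvex Stochastic ADMM with Limited Resources

We first specify the losses and the resources.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$, and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**Definition 1.** Let $S\ge1$, $1\le b\le n$ and $P\ge0$ be integers. An algorithm with *resources $(S,b,P)$* runs in rounds and keeps a state of $S$ bits between them. It may read the round number and a random string for free. From these and its state it selects one of three actions:

- *Draw:* receive a fresh random index from a distribution $p$ of its choice with $\max_ip(i)\le1/b$.
- *Fetch:* choose any index. This is allowed at most $Pn$ times.
- *Stop:* output a point.

After a draw or a fetch it learns the index $i$, evaluates $(f_i,\nabla f_i)$ at one or more adaptively chosen points, and computes its next state. Computation and workspace within a round are unrestricted. Its *cost* is the total number of evaluations.

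The case $b=n$ is uniform sampling with replacement, and $b=1$ is the usual incremental first-order oracle. Intermediate values cover bounded importance sampling and sampling from a chosen shard of $b$ examples. Fetches may be spent on $P$ full gradients or in any other way.

Our method combines the recursive estimator of [4]–[6] with one of three *anchors*, each of which estimates $\nabla f(x)$.

- **Batch.** Average $M_0=\max\{1,\lceil\sigma^2/\epsilon_0\rceil\}$ uniformly drawn gradients, where $\epsilon_0>0$ is a tolerance.
- **Pass.** Fetch all $n$ gradients and average them.
- **Sweep.** Split the indices into $\lceil n/s\rceil$ groups of size at most $s=\min\{S,b\}$. For each group, draw uniformly from a fixed set of $b$ indices containing it until every member has appeared. Keep one flag per member, and add its gradient on its first appearance only. Finally divide by $n$.

The last two anchors are exact. Let $\mathcal L_\rho(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-c\rangle+\frac\rho2\|Ax+By-c\|^2$.

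**Algorithm 1: Resource-adaptive stochastic ADMM**

1. **Input:** $T$, $q$, $\rho$ and a feasible $(x_0,y_0)$. Set $\lambda_0=0$. Use the batch, pass or sweep anchor according as the first, second or third term attains the minimum in (2).
2. **For** $t=0,\dots,T-1$:
   - If $q$ divides $t$, let $v_t$ be the anchor at $x_t$. Otherwise draw $2q$ independent uniform indices $\mathcal I_t$ and set $v_t=v_{t-1}+\frac1{2q}\sum_{i\in\mathcal I_t}(\nabla f_i(x_t)-\nabla f_i(x_{t-1}))$.
   - $y_{t+1}\in\arg\min_y\mathcal L_\rho(x_t,y,\lambda_t)$.
   - $x_{t+1}=\arg\min_x\ \langle v_t-A^T\lambda_t,x\rangle+\frac{3L}2\|x-x_t\|^2+\frac\rho2\|Ax+By_{t+1}-c\|^2$.
   - $\lambda_{t+1}=\lambda_t-\rho(Ax_{t+1}+By_{t+1}-c)$.
3. **Output:** $(x_t,y_t,\lambda_t)$, with $t$ drawn uniformly from $\{1,\dots,T\}$ in advance.

Mini-batches are accumulated one sample at a time and are never stored.

### 2.1 Convergence Analysis of the Resource-adaptive ADMM

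**Assumption 2.** We have $AA^T\succeq\varsigma I$ with $\varsigma>0$. The function $g$ is proper and lower semicontinuous, the $y$-subproblems have minimizers (selected by a fixed rule), and $f(x_0)+g(y_0)-\inf f-\inf g\le\Delta$.

Full column rank is also admitted in [1]. We require full row rank because multiplier differences are bounded through their images under $A^T$.

**Definition 2** ([1]). A random triple $(x,y,\lambda)$ is *$\epsilon$-stationary* if each of $\|Ax+By-c\|^2$, $\|\nabla f(x)-A^T\lambda\|^2$ and $\operatorname{dist}(B^T\lambda,\partial g(y))^2$ has expectation at most $\epsilon$.

Put $\mathcal D=L^2\sum_{t<T}\mathbb E\|x_{t+1}-x_t\|^2$, $\mathcal E=\sum_{t<T}\mathbb E\|v_t-\nabla f(x_t)\|^2$, and $\kappa=1+\varsigma/L^2+\|B^TA\|^2/\varsigma^2$.

**Lemma 1.** *Let Assumptions 1 and 2 hold and $\rho=340L/\varsigma$. Run the ADMM updates with any estimates satisfying $\mathcal E\le\mathcal D+4T\epsilon_0<\infty$. Then $\mathcal D\lesssim L\Delta+T\epsilon_0$, and the output is $C\kappa(L\Delta/T+\epsilon_0)$-stationary.*

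To compare upper and lower bounds in a single model, consider all sums satisfying Assumption 1 and $f(0)-\inf f\le\Delta$. Let $\mathfrak C(S,b,P)$ be the infimum of the worst-case expected cost, over algorithms with resources $(S,b,P)$ that guarantee $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ on this class.

**Theorem 1.** *(a) Under Assumptions 1 and 2, with suitable parameters and exact arithmetic, Algorithm 1 returns an $\epsilon$-stationary point of (1) in $O(\kappa K)$ iterations at expected cost $O(\kappa^2\Lambda(N+K\sqrt N))$. It makes at most $Pn$ fetches. Between samples it stores at most $S$ flags and a constant number of vectors and counters.*

*(b) If $S\ge Cd\bar\Lambda$, then $\mathfrak C(S,b,P)\lesssim\Lambda(N+K\sqrt N)$.*

The proofs are in Appendix A. The rest of the paper shows that part (b) is optimal up to logarithmic factors.

## 3 Testing the Sign of a Finite Sum with Limited Resources

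For $v\in\{-1,0,1\}^n$, let $Z(v)=\sum_iv_i$, and let $v^i$ be $v$ with entry $i$ set to zero. Fix $1\le k\le n$ with $k\equiv n\pmod 2$. Let $\mathcal U_{\pm k}$ be uniform on $\{a\in\{\pm1\}^n:Z(a)=\pm k\}$.

**Definition 3.** A *tester* keeps $S$ bits and follows the rules of Definition 1, with at most $T$ draws and $Q$ fetches. Each draw or fetch reveals $(i,a_i)$. At the end it accepts or rejects. Its *advantage* is the absolute difference between its acceptance probabilities under $\mathcal U_k$ and $\mathcal U_{-k}$.

The sample mean succeeds with about $(n/k)^2$ draws, and a sweep with $\tilde O(n+nb/S)$ draws. The difficult range for a lower bound is $T\gg n$, where the tester sees every entry many times. Related problems are memory-limited distribution testing [16] and Gap-Hamming [18].

### 3.1 Analysis of the Tester

We construct a flow on the edges of the cube $\{\pm1\}^n$ that carries the posterior law of $a$ from one value of $Z$ to another. Suppose that
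$$T\ge n,\qquad U:=\frac{TS}b+Q\le n,\qquad w:=\frac{n}{\Lambda_T^2\sqrt T}\ge1, \tag{3}$$
where $\Lambda_T=\ln(8nT)$. Define $\mu(v)=\mu_0/\cosh(Z(v)/w)$, with $\mu_0$ chosen so that $\mu$ is a probability on $\{\pm1\}^n$.

**Lemma 2.** *Under (3), there are a random transcript $\pi$ with density $\Phi(a,\pi)$ given $a$, a set $I$ of at least $n/2$ indices, and functions $\psi_i(a,\pi)\ge0$ for $i\in I$, with the following properties. Each $\psi_i$ does not depend on $a_i$ and vanishes where $\Phi$ does.*

*(a) The advantage is at most $\int|\mathbb E_{\mathcal U_k}\Phi-\mathbb E_{\mathcal U_{-k}}\Phi|\,d\pi$.*

*(b) There are numbers $e_i(a)\ge0$ with $\sum_{i\in I}e_i(a)\lesssim\sqrt{n\Lambda_TU}$ for every $a$, such that*
$$\int\Big|\frac{\psi_i(a,\pi)}{\mu(a^i)}-\Phi(a,\pi)\Big|\,d\pi\lesssim e_i(a)+e_i(a'),$$
*where $a'$ is $a$ with entry $i$ flipped.*

*(c) $\displaystyle\sum_a\int\frac{(\sum_{i\in I}a_i\psi_i(a,\pi))^2}{\mu(a)\Phi(a,\pi)}\,d\pi\lesssim\frac{n^2}{w^2}$, where $0/0=0$.*

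Part (b) says that the flow carries almost all the mass when $\Lambda_TU\ll n$. It compares the transcript with one in which an index is deleted, as in the information complexity method [17].

Part (c) says that the flow is almost conserved, and it is the main difficulty. We expand in the interactions between pairs of indices. The first-order term is bounded on one side because conditional covariances are positive semidefinite, a property analogous to semi-log-convexity under noise [21]. The second-order term is controlled with the pinning argument of [19], [20] and a martingale estimate.

**Theorem 2.** *(a) A tester that makes at most $T\le n/4$ draws and fetches in total has advantage $O(k\sqrt T/n)$, whatever its memory.*

*(b) If $T\ge n$, every tester has advantage at most*
$$C\Lambda_T\left[\Big(\frac{k\sqrt T}{n}\Big)^{1/2}+\Big(\frac{TS}{nb}+\frac Qn\Big)^{1/2}\right].$$

Both results are proved in Appendix B.

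## 4 Lower Bound for Nonconvex Finite Sums

We now force an optimizer to solve many sign problems in sequence. Chains of hidden directions go back to [11], [12], and hiding a direction in a table of weakly biased signs follows [10]. The usual chains use new coordinates for each link. Here that would allow the bits of a single iterate to hold a flag for every example, so we reuse coordinates recursively. Recursive constructions for exact oracles in low dimension also appear in [22].

Take a complete binary tree with heights $0,\dots,H-1$, the leaves having height $0$. Number its $J=2^H-1$ nodes in post-order, so that the root is $J$. Write $v'$ and $v''$ for the left and right children of $v$.

The variable $x$ consists of $2H$ registers in $\mathbb R^D$, two for each height. Right children use the second register of their height, and all other nodes use the first. Let $x_v$ be the register used by $v$.

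Each node has a *key* $u_v\in\{\pm1\}^D$ and a *table* of rows $\xi_{1,v},\dots,\xi_{n,v}\in[-R,R]^D$ with mean $u_v$, where $R\ge1$. Fix nondecreasing $C^2$ functions with bounded first and second derivatives:

- $\varrho:\mathbb R\to[-3,3]$, equal to the identity on $[-2,2]$;
- $\theta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$;
- $\zeta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,\frac18]$, with $\zeta'\ge1$ on $[\frac14,\frac12]$.

For $v$ of height $\ell$, put $z_v=\varrho(2^{-\ell}x_v)$ coordinatewise, and
$$t_v=\langle u_v,z_v\rangle/D,\qquad\tau_{i,v}=\langle\xi_{i,v},z_v\rangle/D,\qquad\theta_v=\theta(t_v),\qquad\zeta_v=\zeta(t_v).$$
Let $h_\ell=7(\ell+1)2^\ell$. For a leaf set $G_{i,v}=-(3+\tau_{i,v})$. For any other node set
$$G_{i,v}=(1-\theta_{v'})G_{i,v'}+\theta_{v'}(G_{i,v''}-h_{\ell-1})-2^\ell\zeta_{v'}-2^\ell\theta_{v''}(3+\tau_{i,v}). \tag{4}$$
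Let $\mathcal B$ be the box in which registers of height $\ell$ lie in $[-2^\ell,2^\ell]^D$. For a large absolute constant $C_*$, define
$$F_i=G_{i,J}+C_*H^2\operatorname{dist}(\cdot,\mathcal B)^2,\qquad F=\frac1n\sum_iF_i.$$
We say that $x$ *touches* $v$ if $t_v(x)\ge1/8$.

### 4.1 Complexity Analysis

**Lemma 3.** *(a) Each $\nabla F_i$ is $O(R+H^2)$-Lipschitz, $\|\nabla F_i-\nabla F\|\lesssim RH^2$, and $F(0)-\inf F\le7HJ$.*

*(b) If $x$ does not touch $J$, then $\|\nabla F(x)\|\ge1/(6\sqrt D)$.*

*(c) Let $F_i^{[v]}$ be obtained from $F_i$ by replacing $\theta_y$ and $\zeta_y$ with zero for all $y\ge v$. It depends only on the tables of nodes $y<v$ and on $\xi_{i,v}$. It equals $F_i$ near every point that touches no $y\ge v$.*

**Theorem 3.** *If $K\ge8$ and $d\ge C\Lambda^2$, then for all resources $(S,b,P)$,*
$$\mathfrak C(S,b,P)\gtrsim\Lambda^{-20}\big(N+K\sqrt N\big).$$
*If also $S\ge Cd\bar\Lambda$, then $\mathfrak C(S,b,P)=\tilde\Theta(N+K\sqrt N)$.*

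The proofs are in Appendix C. The lower bound also applies to problem (1), with $\epsilon$ replaced by $4\epsilon$. Indeed, for $g=0$, $A=-B=I$ and $c=0$, an $\epsilon$-stationary point has $\mathbb E\|\nabla f\|^2\le4\epsilon$.

Under both hypotheses of Theorem 3, and up to logarithmic factors, the cost $n+K\sqrt n$ is attainable exactly when
$$\sigma^2/\epsilon\lesssim n,\qquad\text{or}\qquad P\gtrsim K/\sqrt n,\qquad\text{or}\qquad S\gtrsim b.$$
These three conditions correspond to the three methods of [1]. Combining the resources gains only logarithmic factors over using the best one alone. Table 2 lists some special cases.

**Table 2.** Optimal cost up to logarithmic factors, under both hypotheses of Theorem 3, for $K\ge n$ and $\sigma^2/\epsilon\ge n^2$.

| Resources | Cost |
|---|---|
| $S\ge b$, including the usual oracle $b=1$ | $K\sqrt n$ |
| Uniform draws, $P=0$, $S\le n$ | $Kn/\sqrt S$ |
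| Adaptive draws, $P=0$, $S\le b$ | $K\sqrt{nb/S}$ |
| $1\le P\le K/\sqrt n$, $S\le b$ | $\min\{K^2/P,\ K\sqrt{nb/S}\}$ |

In the second row, polylogarithmic memory gives essentially no gain over the cost $nK$ of a deterministic method. One flag per example, in addition to a few vectors, gives the whole gain.

## 5 Conclusion

We have determined, up to logarithmic factors, how the gradient complexity of smooth nonconvex finite sums depends on memory, sampling control and direct access. The result holds when the dimension is at least polylogarithmic and the memory can hold a few vectors. A stochastic ADMM reaches the same bound for problem (1), up to its conditioning factor, when $A$ has full row rank. Our finite-precision analysis covers the smooth unconstrained case only. We have not optimized the logarithmic factors, and we report no experiments.

## References

[1] F. Huang and S. Chen, "Mini-batch stochastic ADMMs for nonconvex nonsmooth optimization," arXiv:1802.03284.

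[2] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," NIPS, 2013.

[3] A. Defazio, F. Bach and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," NIPS, 2014.

[4] L. Nguyen, J. Liu, K. Scheinberg and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," ICML, 2017.

[5] C. Fang, C. J. Li, Z. Lin and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path integrated differential estimator," arXiv:1807.01695.

[6] F. Huang, S. Chen and H. Huang, "Faster stochastic alternating direction method of multipliers for nonconvex optimization," arXiv:2008.01296.

[7] A. Raj and S. Stich, "k-SVRG: Variance reduction for large scale optimization," arXiv:1805.00982.

[8] Y. Jin, I. Karmarkar, A. Sidford and J. Wang, "Reusing samples in variance reduction," arXiv:2509.02526.

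[9] D. Zhou and Q. Gu, "Lower bounds for smooth nonconvex finite-sum optimization," arXiv:1901.11224.

[10] Y. Peng, Z. Tang and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.

[11] Y. Carmon, J. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," Math. Program., 2020.

[12] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth, "Lower bounds for non-convex stochastic optimization," Math. Program., 2023.

[13] Y. Arjevani, "Limitations on variance-reduction and acceleration schemes for finite sum optimization," arXiv:1706.01686.

[14] Y. Arjevani, A. Daniely, S. Jegelka and H. Lin, "On the complexity of minimizing convex finite sums without using the indices of the individual functions," arXiv:2002.03273.

[15] M. Menart, A. Nikolov and O. Shamir, "Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory," arXiv:2607.24827.

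[16] I. Diakonikolas, T. Gouleakis, D. Kane and S. Rao, "Communication and memory efficient testing of discrete distributions," COLT, 2019.

[17] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, "An information statistics approach to data stream and communication complexity," J. Comput. Syst. Sci., 2004.

[18] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," SIAM J. Comput., 2012.

[19] A. Montanari, "Estimating random variables from random sparse observations," Eur. Trans. Telecommun., 2008.

[20] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," SODA, 2012.

[21] R. Eldan and J. R. Lee, "Regularization under diffusion and anticoncentration of the information content," Duke Math. J., 2018.

[22] "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization," arXiv:2612.42959.

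## Appendix A: Convergence Analysis of the Resource-adaptive ADMM

### A.1 Proof of Lemma 1

Put $\delta_t=x_{t+1}-x_t$, $e_t=v_t-\nabla f(x_t)$ and $r_t=A^T\lambda_t-\nabla f(x_t)$. Let $\beta_t=\|e_t\|+4L\|\delta_t\|$ and $\beta_{-1}=\|r_0\|$. The $x$-update gives $A^T\lambda_{t+1}=v_t+3L\delta_t$. Hence
$$\|r_{t+1}\|\le\beta_t,\qquad\varsigma\|\lambda_{t+1}-\lambda_t\|^2\le\|e_t+3L\delta_t-r_t\|^2\le2\beta_t^2+2\beta_{t-1}^2. \tag{5}$$
Since $\|\nabla f\|^2\le2L(f-\inf f)$,
$$\mathcal R:=\sum_{t=-1}^{T-1}\mathbb E\beta_t^2\le2L\Delta+2\mathcal E+32\mathcal D.$$

The $y$-update does not increase $\mathcal L_\rho$. The $x$-subproblem is $3L$-strongly convex, so the $x$-update changes $\mathcal L_\rho$ by at most
$$-\tfrac52L\|\delta_t\|^2-\langle e_t,\delta_t\rangle\le-2L\|\delta_t\|^2+\|e_t\|^2/(2L).$$
The multiplier update adds $\|\lambda_{t+1}-\lambda_t\|^2/\rho$. At the last iterate,
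$$\mathcal L_\rho\ge f(x_T)+g(y_T)-\frac{\|\lambda_T\|^2}{2\rho}\ge\inf f+\inf g-\frac{\beta_{T-1}^2}{\rho\varsigma},$$
because $\varsigma\|\lambda_T\|^2\le4L(f(x_T)-\inf f)+2\beta_{T-1}^2$. Summing over $t$ gives
$$2\mathcal D\le L\Delta+\mathcal E/2+\mathcal R/68\le\mathcal D+O(L\Delta+T\epsilon_0).$$
Thus $\mathcal D,\mathcal R\lesssim L\Delta+T\epsilon_0$.

Optimality of $y_{t+1}$ gives $B^T\lambda_{t+1}+\rho B^TA\delta_t\in\partial g(y_{t+1})$. Together with (5), this bounds the three expected residuals of Definition 2, summed over $t$, by $4\mathcal R/(\varsigma\rho^2)$, $\mathcal R$ and $\rho^2\|B^TA\|^2\mathcal D/L^2$. Divide by $T$. ∎

### A.2 Proof of Theorem 1

(a) Every anchor has mean squared error at most $\epsilon_0$. Between anchors, $e_t-e_{t-1}$ is a martingale difference with conditional second moment at most $L^2\|\delta_{t-1}\|^2/(2q)$. Therefore
$$\mathcal E\le T\epsilon_0+\mathcal D/2. \tag{6}$$
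The iterates take finitely many values, so $\mathcal D<\infty$. Apply Lemma 1 with $T=\lceil C\kappa K\rceil$ and $\epsilon_0=\epsilon/(C\kappa)$.

If an anchor has expected cost at most $W$, the total expected cost is at most $W\lceil T/q\rceil+4qT$. We choose the parameters as follows.

- For a batch, $W=M_0$ and $q=\lceil\sqrt W\rceil$.
- For a sweep, coupon collecting costs at most $b(1+\ln n)$ per group. So $W=2(n+nb/S)(1+\ln n)$, and $q=\lceil\sqrt W\rceil$.
- For a pass, $W=n$ and $q=\lceil\max\{\sqrt n,T/P\}\rceil$, so there are at most $P$ anchors.

Each choice gives the stated cost.

(b) Take $g=0$, $A=-B=I$, $c=0$ and $x_0=y_0=0$. The updates reduce to $x_{t+1}=x_t-v_t/(343L)$, so $y$ and $\lambda$ need not be stored. Take $T=\lceil CK\rceil$ and $\epsilon_0=\epsilon/C$.

Round every returned gradient to a grid of spacing $\nu=\sqrt{\epsilon_0/d}/(2q)$. Then $v_t$ is within $\sqrt{\epsilon_0}$ of the unrounded estimator along the same trajectory, which satisfies (6). So the hypothesis of Lemma 1 holds. Since $\|\nabla f(x_t)\|\le\|e_t\|+343L\|\delta_t\|$, a uniformly random $x_t$ with $t<T$ has $\mathbb E\|\nabla f(x_t)\|^2\le\epsilon/2$ for large $C$.

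Stop and output $0$ if some $\|v_t\|$ exceeds $\Upsilon=C'K\sqrt\epsilon$. This has probability $O(\mathcal D/\Upsilon^2)$. As $\|\nabla f(0)\|^2\le2L\Delta$, it adds at most $\epsilon/2$ to the error for large $C'$. Until then, every evaluated gradient has norm at most $\sqrt{2L\Delta}+T\Upsilon+\sigma\sqrt n$.

The coordinates of $v_t$, of $343Lx_t$ and of all partial sums are integer multiples of $\nu/(2qnM_0)$. These integers have $O(\bar\Lambda)$ bits. Use half of the memory for vectors and counters, and the other half for flags. ∎

## Appendix B: Analysis of the Tester

### B.1 The Transcript and Proof of Lemma 2(a)

The bounds will not depend on the tester's random string, so we fix it at a value where the advantage is at least its overall value. Add idle draws so that exactly $T$ draws are made. After each draw, with probability $\vartheta=U/T$, make an extra fetch of the index just drawn and ignore the answer. These extra fetches will expose indices that are drawn too often.

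Give each index an independent unit-intensity Poisson process on $[0,\infty)\times[0,1]$. While the tester waits for a draw from $p$, a point $(t,y)$ of index $i$ is *accepted* if $y\le bp(i)$. The first accepted point supplies the index. Fetches take no time, and nothing is accepted after the tester stops. Since $bp(i)\le1$, the index has law $p$. The waiting times are independent exponentials of rate $b$, independent of the indices.

Run for $m=\lceil20T/b\rceil$ time blocks of length $h=1/10$. By Markov's inequality the tester finishes with probability at least $1/2$, independently of its decision. Rejecting unfinished runs therefore retains at least half the advantage.

Let $X_{ij}$ be the points of index $i$ in block $j$. Let $M_j$ record the state and round counters at the end of block $j$, together with the fetches made in that block and their answers. We have $mS\le21U$, and the expected number of fetches is at most $2U$. Hence, for every fixed $a$,
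$$\text{the entropy of }(M_1,\dots,M_m)\text{ is }O(\Lambda_TU). \tag{7}$$
For a set $I$ chosen below, put $\Omega=(X_{ij})_{i\notin I,\,j\le m}$ and $\pi=(\Omega,M_1,\dots,M_m)$. The integral $\int d\pi$ averages over $\Omega$ and sums over the messages. The decision is a function of $\pi$, which proves (a).

We extend the experiment to vectors $v$ with zeros in $I$. All points of an index with $v_i=0$ are deleted, and a fetch of such an index returns $0$ and stops the run. Let $\phi_j(v)$ be the probability of $M_j$ given $M_{j-1}$ and $\Omega$. Put $\Phi_j=\phi_1\cdots\phi_j$ and $\Phi=\Phi_m$. We omit the argument $\pi$.

We write $\mathbb E^a$ for expectation with $a$ fixed, $\mathbb E$ for expectation with $a\sim\mu$, and $\mathbb E_j$ for conditioning on $(a,\Omega,M_{\le j})$.

Let $E_{ij}$ indicate that $X_{ij}$ is empty. Given $a$, $\Omega$, the past, and the accepted points and coins of block $j$, the unaccepted points of the indices in $I$ form independent Poisson processes. This follows from Poisson thinning between successive accepted points. Let $Y_{ij}$ be the mean of $e^hE_{ij}$ under this conditioning. Then $Y_{ij}=0$ if $i$ is drawn in block $j$, and $Y_{ij}\in[1,e^h]$ otherwise. For distinct $i,i'\in I$,
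$$\mathbb E_jY_{ij}=e^h\mathbb E_jE_{ij},\qquad\mathbb E_j[Y_{ij}Y_{i'j}]=e^{2h}\mathbb E_j[E_{ij}E_{i'j}].$$
So under $\mathbb E_{j-1}$ the $Y_{ij}$ have mean one and are uncorrelated. Let $r_{ij}$ be the probability, under the same conditioning, that $i$ is drawn in block $j$. Then
$$\mathbb E_{j-1}(Y_{ij}-1)^2\le\mathbb E_{j-1}|Y_{ij}-1|=2r_{ij},\qquad\sum_{i,j}\mathbb Er_{ij}\le T. \tag{8}$$

Put $\delta_{ij}=\mathbb E_jY_{ij}-1$. Deleting an index that is not fetched amounts to conditioning on $E_{ij}=1$. So, whenever the deleted indices are not fetched in block $j$,
$$\frac{\phi_j(a^i)}{\phi_j(a)}=1+\delta_{ij},\qquad\frac{\phi_j(a^{ii'})}{\phi_j(a)}=\mathbb E_j[Y_{ij}Y_{i'j}],\qquad\phi_j(v)\ge e^{-h}\phi_j(v^i). \tag{9}$$
Here $a^{ii'}$ has both entries set to zero, and the two ratios require $\phi_j(a)>0$.

### B.2 Information Estimates

The $\delta_{ij}$ are martingale differences in $j$. Given the past, the $E_{ij}$ are independent, so their mutual informations with $M_j$ sum to at most its conditional entropy. Pinsker's inequality and (7) give, for every $a$,
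$$\sum_{i\in I}\sum_j\mathbb E^a\delta_{ij}^2\lesssim\Lambda_TU. \tag{10}$$

For distinct $i,i'\in I$, let $\gamma_j^{ii'}$ be the covariance of $Y_{ij}$ and $Y_{i'j}$ under $\mathbb E_j$, and put
$$\eta_j^{ii'}=\Big(\sqrt{\mathbb E_j[Y_{ij}Y_{i'j}]}-\sqrt{\mathbb E_jY_{ij}\,\mathbb E_jY_{i'j}}\Big)^2.$$
Since the $Y_{ij}$ are bounded, $(\gamma_j^{ii'})^2\lesssim\eta_j^{ii'}$.

**Choice of $I$.** Let $\varpi$ be an independent uniform permutation of the indices. Writing $\mathsf I$ for mutual information, define
$$u_r=\sum_j\mathsf I\big(X_{\varpi(r)j};M_j\mid X_{\varpi(<r)j},a,M_{<j},\varpi\big).$$
The chain rule and (7) give $\sum_{r=1}^nu_r\lesssim\Lambda_TU$. By independence of the $X_{ij}$ and symmetry of $\varpi$,
$$u_{r+1}-u_r=\sum_j\mathsf I\big(X_{\varpi(r)j};X_{\varpi(r+1)j}\mid X_{\varpi(<r)j},a,M_{\le j},\varpi\big)\ge0.$$
Thus $u_{\lfloor n/2\rfloor+1}\lesssim\Lambda_TU/n$, and some $r\le n/2$ has $u_{r+1}-u_r\lesssim\Lambda_TU/n^2$. Fix values of $\varpi(1),\dots,\varpi(r-1)$ that preserve this bound, and let $I$ be the set of remaining indices.

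Given $(a,M_{<j})$, the variables of block $j$ are independent of the other blocks of $\Omega$. Conditioning on all of $\Omega$ therefore leaves these informations unchanged. Apply data processing to pass to $(E_{ij},E_{i'j})$, and use $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$. We obtain
$$\sum_{i\ne i'}\sum_j\mathbb E\eta_j^{ii'}\lesssim\Lambda_TU. \tag{11}$$
From now on, sums over indices range over $I$.

**Accumulated covariances.** Let $\alpha_{ij}$ indicate that $i$ was not fetched before block $j$. Put
$$V_j^{ii'}=\max_{r\le j}\Big(\sum_{l\le r}\alpha_{il}\alpha_{i'l}\gamma_l^{ii'}\Big)^2+\sum_{l\le j}\eta_l^{ii'}.$$
We claim that
$$\sum_{i\ne i'}\mathbb EV_m^{ii'}\lesssim\Lambda_T^4T=n^2/w^2. \tag{12}$$

Let $\mathcal F_j$ be the matrix with entries $\alpha_{ij}\alpha_{i'j}\mathbb E_{j-1}[\delta_{ij}\delta_{i'j}]$. By the law of total covariance and (8),
$$0\preceq\mathcal F_j\preceq2\operatorname{diag}(\alpha_{ij}r_{ij}),\qquad\mathbb E_{j-1}[\alpha_{ij}\alpha_{i'j}\gamma_j^{ii'}]=-(\mathcal F_j)_{ii'}\quad(i\ne i').$$
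Split the sum inside the maximum into a martingale and this drift. By Doob's inequality and (11), the martingales contribute $O(\Lambda_TU)$ to (12).

For the drift, let $\mathcal F=\sum_j\mathcal F_j$. Every initial segment of blocks is a union of $O(\Lambda_T)$ dyadic intervals, and every block lies in $O(\Lambda_T)$ dyadic intervals. The sum $\mathcal F'$ over any interval satisfies $\|\mathcal F'\|_{\rm Frob}^2\le\|\mathcal F\|\operatorname{tr}\mathcal F'$. By Cauchy–Schwarz, the drifts contribute
$$O\big(\Lambda_T^2\,\mathbb E[\|\mathcal F\|\operatorname{tr}\mathcal F]\big).$$

Index $i$ is fetched in block $j$ with conditional probability at least $\vartheta r_{ij}$. Hence $\alpha_{i,j+1}\exp(\vartheta\sum_{l\le j}r_{il})$ is a supermartingale, and the maximal inequality gives
$$\Pr\Big(\vartheta\sum_j\alpha_{ij}r_{ij}>x+1\Big)\le e^{-x}.$$
So $\|\mathcal F\|\lesssim\Lambda_T/\vartheta$ except with probability $1/(nm^2)$, while $\|\mathcal F\|\operatorname{tr}\mathcal F\le4nm^2$ always. By (10), $\mathbb E\operatorname{tr}\mathcal F\lesssim\Lambda_TU$. Therefore $\mathbb E[\|\mathcal F\|\operatorname{tr}\mathcal F]\lesssim\Lambda_T^2T$, which proves (12).

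### B.3 The Flow and Proof of Lemma 2(b)

For a real sequence $y$, define the seminorm
$$\|y\|_{(j)}=\max_{r\le j}\Big|\sum_{l\le r}y_l\Big|+\Big(\sum_{l\le j}y_l^2\Big)^{1/2}.$$
Let $\tilde\beta_{ij}(a)$ be this seminorm of the sequence $\ln(\phi_l(a)/\phi_l(a^i))$. Set it to $\infty$ if one of these probabilities vanishes for some $l\le j$, as happens when $i$ is fetched. Define
$$\beta_{ij}(a)=\max\{\tilde\beta_{ij}(a),\tilde\beta_{ij}(a')\},\qquad\chi_i=(1-10\beta_{im})_+,\qquad\psi_i(a)=\mu(a^i)\Phi(a^i)\chi_i(a).$$
Then $\psi_i$ does not depend on $a_i$, and it vanishes when $\Phi(a)=0$.

Let $e_i(a)=\Pr^a(i\text{ is fetched})+(\sum_j\mathbb E^a\delta_{ij}^2)^{1/2}$. By (10) and $U\le n$, we have $\sum_ie_i(a)\lesssim\sqrt{n\Lambda_TU}$.

By (9) and the inequality $|\ln(1+\delta)-\delta|\le\delta^2$ for $|\delta|\le1/2$, almost surely under $a$,
$$\min\{1,\tilde\beta_{im}(a)\}\le\mathbf 1\{i\text{ is fetched}\}+C\|\delta_{i\cdot}\|_{(m)}.$$
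Doob's inequality gives $\mathbb E^a\min\{1,\tilde\beta_{im}(a)\}\lesssim e_i(a)$. Consequently
$$\int|\Phi(a)-\Phi(a^i)|\,d\pi=2\mathbb E^a\big(1-\Phi(a^i)/\Phi(a)\big)_+\lesssim e_i(a).$$
Both estimates also hold for $a'$. Transferring the two expectations to the law $\Phi(a^i)$ gives $\int\Phi(a^i)(1-\chi_i)\,d\pi\lesssim e_i(a)+e_i(a')$, and (b) follows.

### B.4 Proof of Lemma 2(c)

Put $\omega_i=\psi_i/(\mu\Phi)$. Changing $Z$ by one changes $\mu$ by a factor of at most $e$, so $0\le\omega_i\le e^{1.1}$. We must bound $\mathbb E(\sum_ia_i\omega_i)^2$.

**Step 1: one pair of indices.** Fix $i\ne i'$ and all other entries of $a$, and regard every quantity as a function of $(a_i,a_{i'})$. We drop the superscript $ii'$. Call a vertex $(s,s')\in\{\pm1\}^2$ *$j$-active* if $\beta_{ij},\beta_{i'j}<1/10$ there. The product $\omega_i\omega_{i'}$ is nonzero only at $m$-active vertices.

Suppose $(s,s')$ is $j$-active and $l\le j$. Then neither index is fetched in block $l$. By (9), $\mathbb E_lE_{il}$ and $\mathbb E_lE_{i'l}$ both exceed $e^{-0.2}>0.8$, so $\mathbb E_l[E_{il}E_{i'l}]\ge0.6$. Thus
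$$\phi_l(0,0)\ge0.6\,\phi_l(s,s')>0. \tag{13}$$
By (9), all nine values of $\phi_l$ on $\{-1,0,1\}^2$ are then positive. At each vertex $(t,t')$ define
$$\Gamma_l=\ln\frac{\phi_l(t,t')\phi_l(0,0)}{\phi_l(t,0)\phi_l(0,t')}.$$
At that vertex, (9) gives
$$e^{\Gamma_l}-1=\frac{\gamma_l}{(1+\delta_{il})(1+\delta_{i'l})},\qquad\phi_l(t,t')\,\eta_l=\phi_l(0,0)(1-e^{-\Gamma_l/2})^2. \tag{14}$$
Let $G_j$ be the maximum of $\|\Gamma\|_{(j)}$ over the four vertices, with $G_0=0$ and $G_j=\infty$ when it is undefined. We have
$$\ln\frac{\phi_l(t,t')}{\phi_l(0,t')}=\ln\frac{\phi_l(t,0)}{\phi_l(0,0)}+\Gamma_l.$$
So flipping $a_{i'}$ changes $\beta_{ij}$ by at most $2G_j$, and symmetrically for $\beta_{i'j}$. This has the following consequence.

($*$) If some vertex is $j$-active and $G_j\le3$, then $\beta_{ij},\beta_{i'j}\le7$ at every vertex, and the nine values of $\Phi_j$ agree up to absolute constant factors.

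**Step 2: the interactions are small.** We show that, for each vertex $(s,s')$,
$$\mathbb E^{(s,s')}\big[\mathbf 1\{(s,s')\text{ is }m\text{-active}\}\min\{1,G_m\}^2\big]\lesssim\sum_{t,t'=\pm1}\mathbb E^{(t,t')}V_m. \tag{15}$$
Let $\tau$ be the first $j$ with $G_j>1$, or $m$ if there is none. It is a stopping time, and $\min\{1,G_m\}=\min\{1,G_\tau\}$. An $m$-active vertex is $\tau$-active, so suppose that $(s,s')$ is $\tau$-active.

If $G_\tau>3$, then $|\Gamma_\tau|>1$ at some vertex $(t,t')$, because one term raises the seminorm by at most twice its absolute value. By (13), (14) and ($*$) at time $\tau-1$,
$$\Phi_\tau(s,s')\lesssim\Phi_\tau(t,t')\,\eta_\tau(t,t').$$

If $G_\tau\le3$, apply ($*$) at time $\tau$. At each vertex, the factors $1+\delta$ in (14) are bounded away from zero, and $\sum_{l\le\tau}(\Gamma_l^2+\delta_{il}^2+\delta_{i'l}^2)\lesssim1$. Hence
$$|\Gamma_l|\lesssim|\gamma_l|,\qquad|\Gamma_l-\gamma_l|\lesssim|\gamma_l|\big(|\Gamma_l|+|\delta_{il}|+|\delta_{i'l}|\big).$$
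Cauchy–Schwarz gives $\|\Gamma\|_{(\tau)}^2\lesssim\|\gamma\|_{(\tau)}^2\lesssim V_\tau$, since $\alpha_{il}\alpha_{i'l}=1$ for $l\le\tau$.

In both cases,
$$\Phi_\tau(s,s')\min\{1,G_\tau\}^2\lesssim\sum_{t,t'}\Phi_\tau(t,t')V_\tau(t,t').$$
Integrating over the transcripts stopped at $\tau$ and using $V_\tau\le V_m$ proves (15).

**Step 3: cancellation over the four vertices.** Consider
$$\Theta=\sum_{(s,s')\ m\text{-active}}ss'\,\mu\Phi\,\omega_i\omega_{i'}\Big(1+\sum_{j=1}^m(e^{\Gamma_j}-1)\Big),$$
and assume the sum is nonempty. Define $\Gamma_0$ like $\Gamma_l$, with $\mu$ in place of $\phi_l$. Since $|(\ln\cosh)''|\le1$, we have $|\Gamma_0|\le w^{-2}$. At every vertex,
$$\mu\Phi\,\omega_i\omega_{i'}\exp\Big(\sum_{j=0}^m\Gamma_j\Big)=\mu(0,0)\Phi(0,0)\,\chi_i\chi_{i'}. \tag{16}$$
Here $\chi_i$ depends only on $s'$, and $\chi_{i'}$ only on $s$. So $\sum_{s,s'}ss'\chi_i\chi_{i'}$ is a product of two differences, each at most $20G_m$ in absolute value.

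If $G_m\le1$, the bracket in $\Theta$ differs from the exponential in (16) by $O(w^{-2}+G_m^2)$, and ($*$) applies. If $G_m>1$, then (14) and Cauchy–Schwarz bound the absolute value of the bracket by $O(1+V_m)$ at each $m$-active vertex. In either case,
$$|\Theta|\lesssim\sum_{(s,s')\ m\text{-active}}\mu\Phi\,\big(w^{-2}+\min\{1,G_m\}^2+V_m\big).$$
Integrate over $\pi$, and sum over the other entries of $a$ and over pairs. The four values of $\mu$ are comparable, so (15) and (12) give
$$\sum_{i\ne i'}\mathbb E\Big[a_ia_{i'}\omega_i\omega_{i'}\Big(1+\sum_{j=1}^m(e^{\Gamma_j}-1)\Big)\Big]\lesssim\frac{n^2}{w^2}. \tag{17}$$

**Step 4: removing the correction.** Fix $(a,\pi)$ and $j$. The covariance matrix of $(Y_{ij})_i$ under $\mathbb E_j$ is positive semidefinite. Apply it to the bounded vector with entries $a_i\omega_i/(1+\delta_{ij})$, taken as zero when $\omega_i=0$. By (14),
$$-\sum_{i\ne i'}a_ia_{i'}\omega_i\omega_{i'}(e^{\Gamma_j}-1)\lesssim\sum_i\mathbb E_j(Y_{ij}-1)^2.$$
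By (8), the expectations of the right sides sum over $j$ to at most $2T$. Adding (17) and the diagonal terms gives
$$\mathbb E\Big(\sum_ia_i\omega_i\Big)^2\lesssim n+T+n^2/w^2\lesssim n^2/w^2.\qquad∎$$

### B.5 Proof of Theorem 2

(a) We may assume $k\le n/10$. Suppose that $t<n/4$ distinct entries have been read, $r$ of them positive. Under $\mathcal U_{\pm k}$, any new entry is positive with probability $((n\pm k)/2-r)/(n-t)$. These two probabilities lie in $[1/5,4/5]$ and differ by at most $2k/n$. The relative entropy between the two histories is therefore $O(Tk^2/n^2)$. Apply Pinsker's inequality.

(b) The claim is trivial unless $U\le n$ and $k\le w$. In that case (3) holds and $k\le w\le\sqrt n/4$.

The coefficients $\binom n{(n+z)/2}$ with $|z|\le w$ are within a constant factor of the largest one, and $\sum_z1/\cosh(z/w)\lesssim w$. Hence $\mu(Z=z)\asymp1/w$ for $|z|\le w$ with $z\equiv n\pmod2$.

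Let $\nu_y(\pi)$ be the sum of $\psi_i$ over all edges of the cube, in directions $i\in I$, that join level $Z=y-1$ to level $Z=y+1$. Then
$$\sum_{a:Z(a)=z}\ \sum_ia_i\psi_i(a)=\nu_{z-1}-\nu_{z+1}.$$
Sum over $z=-k,-k+2,\dots,k$. Cauchy–Schwarz and Lemma 2(c) give
$$\int|\nu_{-k-1}-\nu_{k+1}|\,d\pi\lesssim\frac nw\sqrt{\frac kw}. \tag{18}$$

Let $\Xi=\binom n{(n+k)/2}\mu_0/\cosh((k+1)/w)\asymp1/w$. Then
$$\frac{\nu_{k+1}}\Xi=\mathbb E_{a\sim\mathcal U_k}\sum_{i\in I:\,a_i=-1}\frac{\psi_i(a)}{\mu(a^i)}.$$
Replace each summand by $\Phi(a)$. By Lemma 2(b), the error in $L^1(d\pi)$ is $O(\sqrt{n\Lambda_TU})$. For the terms $e_i(a')$, this uses that $(a,i)\mapsto(a',i)$ is injective and that level $k+2$ is no larger than level $k$.

The number of summands has mean $\bar n=|I|(n-k)/(2n)\asymp n$ and variance at most $n$. Hence
$$\int\big|\nu_{k+1}/\Xi-\bar n\,\mathbb E_{\mathcal U_k}\Phi\big|\,d\pi\lesssim\sqrt{n\Lambda_TU}.$$
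The same bound holds for $\nu_{-k-1}$ and $\mathcal U_{-k}$, with the same $\Xi$ and $\bar n$. By (18) and Lemma 2(a), the advantage is $O(\sqrt{k/w}+\sqrt{\Lambda_TU/n})$. ∎

## Appendix C: Complexity Analysis of Nonconvex Finite Sums

### C.1 Proof of Lemma 3

Formula (4) is affine in the rows. So $G_v=\frac1n\sum_iG_{i,v}$ obeys the same recursion with $t_v$ in place of $\tau_{i,v}$.

(a) Since $h_\ell=2h_{\ell-1}+7\cdot2^\ell$, induction gives $G_v\in[-h_\ell,0]$ and $|G_{i,v}|\le Rh_\ell$. This proves the bound on the gap.

At height $\ell$, the functions $\theta_v$, $\zeta_v$ and $\tau_{i,v}/R$ have gradients $O(2^{-\ell})$ and Hessians $O(4^{-\ell})$. Let $p_\ell$ and $q_\ell$ be the suprema of $\|\nabla G_{i,v}\|$ and $\|\nabla^2G_{i,v}\|$ at that height. Then $p_0,q_0\lesssim R$. The first two terms of (4) form a convex combination, so
$$p_\ell\le p_{\ell-1}+CR(\ell+1),\qquad q_\ell\le q_{\ell-1}+C2^{-\ell}\big(p_{\ell-1}+R(\ell+1)\big).$$
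Hence $p_\ell\lesssim R(\ell+1)^2$ and $q_\ell\lesssim R$. The same bounds hold for $G_v$ with $R=1$. The penalty has a $2C_*H^2$-Lipschitz gradient, so (a) follows.

(b) If $x\notin2\mathcal B$, then $\operatorname{dist}(x,\mathcal B)\ge1$, and $\|\nabla F\|\ge2C_*H^2-CH^2\ge1$ for large $C_*$.

Now let $x\in2\mathcal B$. For a node $y$ of height $\ell$, let $\partial_y$ be the derivative along the vector that equals $u_y-z_y$ in the register of $y$ and zero elsewhere. This vector has norm at most $3\sqrt D$. It points toward $2^\ell u_y$, which lies in the box, so $\partial_y$ of the penalty is nonpositive. If $t_y\le1/2$, then $\partial_yt_y=2^{-\ell}(1-t_y)\ge2^{-\ell-1}$.

We prove the following by induction on the height of $v$: *if $t_v\le1/2$, then some $y$ in the subtree of $v$ has $t_y\le1/2$ and $\partial_yG_v\le-1/2$.*

For a leaf take $y=v$. In general, $G_v$ involves only its own register and those of lower heights. It depends on its own register only through $t_v$, and is nonincreasing in $t_v$. If $t_{v''}\ge1/2$, then $\theta_{v''}=1$ and $y=v$ works. Otherwise there are three cases.

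- If $t_{v'}\le1/4$, then $\theta_{v'}$ and its gradient vanish. Take the node $y$ given by the induction hypothesis for $v'$. Its direction does not decrease $t_{v'}$, and it fixes $t_{v''}$ and $t_v$. So $\partial_yG_v\le\partial_yG_{v'}$.
- If $t_{v'}\ge1/2$, then $\theta_{v'}=1$. Take the node $y$ given for $v''$. Its direction does not decrease $t_{v''}$, and it fixes $t_{v'}$ and $t_v$. Since $3+t_v\ge0$, we get $\partial_yG_v\le\partial_yG_{v''}$.
- If $1/4<t_{v'}<1/2$, take $y=v'$. We have $\partial_yG_{v'}\le0$, $\partial_yG_{v''}=0$ and $G_{v''}-h_{\ell-1}-G_{v'}\le0$, where $\ell$ is the height of $v$. So $\partial_yG_v\le-2^\ell\partial_y\zeta_{v'}\le-1$.

Applying the claim at the root proves (b).

(c) In the expansion of (4), the term $\tau_{i,y}$ with $y>1$ carries the factor $\theta_{y-1}$. For an internal node this holds because $y-1=y''$. A leaf $y>1$ is the leftmost leaf in the subtree of some right child $r''$. Then $y-1=r'$, and $\theta_{r'}$ multiplies $G_{i,r''}$. So all $\tau_{i,y}$ with $y>v$ disappear from $F_i^{[v]}$. Finally, $\theta_y$ and $\zeta_y$ vanish near any point with $t_y<1/8$. ∎

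### C.2 Proof of Theorem 3

Fix an algorithm with resources $(S,b,P)$ that guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ on the class. Let $\mathcal T$ be its worst-case expected cost.

The two functions $\frac L2x_1^2\mp4\sqrt\epsilon\,x_1$, with identical terms, belong to the class because $K\ge8$. Every point has squared gradient norm at least $16\epsilon$ for one of them. So the algorithm stops without a query with probability at most $1/8$, and $\mathcal T\ge1/2$.

**Step 1: parameters.** Choose $D=\lceil C\Lambda\rceil$ with $C$ large, then a small constant $c_1$, and then a much smaller constant $c_0$. Call a number $N'\le N$ *large* if $c_0N'\ge\Lambda^{20}$.

For large $N'$, set $T_0=\lfloor c_0N'/\Lambda^{20}\rfloor$, and lower it to $\lfloor n/16\rfloor$ if it lies strictly between $n/16$ and $n$. Since $N\le3n^2$, the number $n$ exceeds any given constant when $c_0$ is small, and
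$$T_0\asymp c_0N'/\Lambda^{20},\qquad n/\sqrt{T_0}\ge\Lambda^{10}/\sqrt{3c_0}.$$
Let $k$ be the largest integer with the parity of $n$ that is at most $c_1n/(\Lambda^4\sqrt{T_0})$. Put $R=n/k$ and $Q_0=\lfloor c_1n/\Lambda^4\rfloor$. Then $k,Q_0\ge1$ and $R\asymp\Lambda^4\sqrt{T_0}$.

By (2), $\sigma^2/\epsilon\ge N/2$. If $T_0\ge n$, then also $nb/S\ge N/2$ and $K^2/P^2\ge N/2$. Apply Theorem 2(a) when $T_0\le n/16$ and Theorem 2(b) when $T_0\ge n$. We obtain the following.

($**$) Consider a tester with $S+O(\Lambda)$ bits that makes at most $T_0+2$ draws and fetches in total. If $T_0\ge n$, suppose that at most $Q_0+1$ of them are fetches. Then its advantage is at most $1/(8D)$.

**Step 2: the additive term.** Let $N_1=N$ if $P=0$, and $N_1=\min\{N,n\}$ otherwise. Suppose $N_1$ is large and take $N'=N_1$. For $a\sim\mathcal U_{\pm k}$, let
$$f_i(x)=\tfrac L2x_1^2-4\sqrt\epsilon\,Ra_ix_1.$$
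The variance is at most $16\epsilon R^2\le\sigma^2$. The sign of $\hat x_1$ must equal that of $Z(a)$ with probability at least $15/16$. If $\mathcal T\le T_0/16$, stopping after $T_0$ queries gives a tester with advantage at least $13/16$, contradicting ($**$). Hence
$$\mathcal T\gtrsim N_1/\Lambda^{20}. \tag{19}$$
If $N_1$ is not large, (19) follows from $\mathcal T\ge1/2$.

**Step 3: the chain instance.** Let $N_2=\min\{N,K^2\}$. Suppose for now that $N_2$ is large, and take $N'=N_2$.

Draw the keys independently and uniformly. Given the keys, draw column $r$ of table $v$ as $R$ times a sample from $\mathcal U_{ku_{v,r}}$, independently for all $v$ and $r$. The rows of table $v$ then have mean $u_v$.

Let $L_0=C(R+\Lambda^2)$ bound the smoothness constant in Lemma 3 for all $J\le K$. Put
$$f_i(x)=\frac{\alpha^2L_0}{L}F_i\Big(\frac{Lx}{\alpha L_0}\Big),\qquad\alpha=12\sqrt{D\epsilon}.$$
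Each $f_i$ is $L$-smooth, and the variance is $O(\epsilon DR^2\Lambda^4)=O(\epsilon\Lambda^{13}T_0)\le\sigma^2$. The gap is at most $\Delta$ if $144DL_0\cdot7HJ\le K$. We can therefore choose $H$ so that
$$J\asymp\frac K{\Lambda^2(R+\Lambda^2)}\asymp\frac K{\Lambda^6\sqrt{T_0}}.$$
Since $N_2\le K^2$, we have $J\ge8$. If $T_0\ge n$, the inequality $K^2/P^2\ge N/2$ gives $JQ_0\ge8Pn$. The instance uses $2HD=O(\Lambda^2)$ coordinates and ignores the others.

We state everything below in the unscaled variable. By Lemma 3(b), an output that does not touch $J$ has $\|\nabla f\|^2\ge4\epsilon$.

**Step 4: an idealized run.** Stop the algorithm if it exceeds $JT_0/8$ queries, and regard its output as one last, unanswered query. The idealized oracle keeps a stage number $v$, initially $1$. When a query touches $v$, the stage number increases by one. The query is then answered with $F_i^{[v]}$ for the updated $v$, where $F_i^{[J+1]}=F_i$.

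By Lemma 3(c), this run equals the real one unless some query touches a node beyond the current stage. In the idealized run, the keys of such nodes are independent of the history. By Hoeffding's inequality, a fixed point touches a node with a uniform key with probability at most $e^{-D/1152}$. Since $J\le K$ and $T_0\le3n^2$, a union bound shows that the two runs differ with probability at most $1/12$.

Call a stage *short* if it ends after at most $T_0$ answered queries and, when $T_0\ge n$, after at most $Q_0$ fetches. We claim that each stage is short with probability at most $1/4$.

Condition on the random string, the earlier tables, and the history up to the start of stage $v$. Table $v$ is independent of these. Continue the run with the oracle frozen at $F_i^{[v]}$, up to the limits for a short stage and including the next unanswered query. For $u,u'\in\{\pm1\}^D$, let $\varphi(u,u')$ be the probability, when table $v$ has key $u$, that some query in this continuation has $\langle u',z_v\rangle\ge D/8$. The stage is short with probability at most $\mathbb E\varphi(u',u')$, where $u'$ is uniform.

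Fix $u'$ and all but one column of table $v$. The continuation, accepting on the event just described, is then a tester for the remaining column. Indeed, by Lemma 3(c), all answers in a round with index $i$ are determined by entry $i$ of that column. A round already in progress at the start of the stage costs one extra fetch, and the counters cost $O(\Lambda)$ bits.

By ($**$), changing one coordinate of $u$ changes $\varphi(u,u')$ by at most $1/(8D)$. So $\varphi(u',u')\le\varphi(u,u')+1/8$. For independent uniform $u$ and $u'$, Hoeffding's inequality gives
$$\mathbb E\varphi(u,u')\le(T_0+1)e^{-D/1152}\le1/8.$$
This proves the claim.

**Step 5: conclusion.** A run that completes all $J$ stages within $JT_0/8$ queries and $Pn$ fetches has at least $3J/4$ short stages. The expected number of short stages is at most $J/4$, so this event has probability at most $1/3$.

If $\mathcal T\le JT_0/32$, the real run exceeds $JT_0/8$ queries with probability at most $1/4$. Its output then touches $J$ with probability at most $\frac14+\frac1{12}+\frac13=\frac23$. Averaging over instances gives $\mathbb E\|\nabla f(\hat x)\|^2\ge4\epsilon/3$, a contradiction. Hence
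$$\mathcal T\gtrsim K\sqrt{N_2}/\Lambda^{16}. \tag{20}$$

If $N_2$ is not large, use the same instance with $R=1$ and $\xi_{i,v}=u_v$. Its variance is zero and $J\asymp K/\Lambda^4$. The stage number increases at most once per query, so an idealized run with at most $J/2$ queries cannot finish. The same comparison of runs gives $\mathcal T\gtrsim K/\Lambda^4$. When $K/\Lambda^4$ is bounded by a constant, this follows from $\mathcal T\ge1/2$ instead. Since $\sqrt{N_2}\lesssim\Lambda^{10}$, (20) holds in this case too.

Finally, $N+K\sqrt N\lesssim N_1+K\sqrt{N_2}$. This is immediate if $N\le K^2$ or $P=0$. Otherwise $K\sqrt N\le N\le N_1+1+K^2$ and $K^2=K\sqrt{N_2}$. So (19) and (20) prove the lower bound, and Theorem 1(b) supplies the matching upper bound. ∎
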